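# Easy Positives for Hard Negatives: Consistency and Linear Regret of Lower-Left Partial AUC Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-Left Partial AUC (LLPAUC) compares only the top-scored positive items with the top-scored negative items. Its restriction on positives was introduced to track Top-K metrics and to resist noise. We show that this restriction also decides whether the training loss optimizes the metric at all. Among all ways of favoring top-ranked positives and negatives independently, we characterize those for which convex pair-wise losses are consistent. The LLPAUC($\alpha,\beta$) loss is consistent for every distribution if and only if $\alpha\le\beta$. For a given distribution, it is consistent whenever the corner of its window lies strictly under the optimal ROC curve. Comparing the best of $M$ positives with the hardest of $N$ negatives is consistent for every distribution if and only if $M\ge N$. For $M>N$, the logistic and exponential losses satisfy a *linear* regret bound, in contrast to their square-root bound for AUC. The optimal constant has order $(M/(M-N))^2$, while for $M=N$ the optimal square-root bound has a constant of order $M$. With a suitably placed window, the linear bound gives a Recall@K guarantee that does not depend on the catalog size.

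## 1 Introduction

Recommenders are judged on a short list, so their training losses often concentrate on highly scored items. Hard negative sampling does this for negatives and corresponds to One-way Partial AUC (OPAUC) [2, 3]. Shi et al. [1] proposed LLPAUC, which treats both classes in this way. It keeps the top $\alpha$ fraction of positives and the top $\beta$ fraction of negatives, that is, the window with True Positive Rate (TPR) at most $\alpha$ and False Positive Rate (FPR) at most $\beta$.

To train a model, they replace the ranking indicator with a convex loss and appeal to the consistency theorem for AUC [4]. That theorem concerns fixed distributions of positives and negatives. In LLPAUC, the model selects both. The two selections also pull in opposite directions: the selected negatives are those with the largest loss, and the selected positives are those with the smallest.

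This raises a question: *how much selection of easy positives compensates for a given selection of hard negatives, and what is gained by selecting more?* We answer both parts. Our contributions are the following.

- We give a necessary and sufficient condition for consistency, in the form of one inequality between the two selection rules. We also give a distribution-dependent criterion for the LLPAUC window.
- We prove that drawing more positives than negatives before selecting gives a linear regret bound, with no noise assumption. We extend the bound to windows and transfer it to LLPAUC and Recall@K.
- We show that the dependence on the two pool sizes is optimal up to absolute factors.

## 2 Related Work

### 2.1 Top-Weighted Objectives

BPR [5] is the pair-wise logistic loss, and dynamic negative sampling [3] applies it to the hardest of several negatives. Partial AUC objectives and their optimization are studied in [6, 7, 8]. Xuan et al. [9] introduced the pairing of the easiest positive with the hardest negative in metric learning and evaluated it empirically. The loss of Section 5 without a window is the ranking version of theirs. More recently, Talos [10] targets Top-K accuracy directly and reports instability of the LLPAUC loss. To our knowledge, no earlier work determines when two-sided selection is consistent.

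### 2.2 Consistency And Regret Bounds

Gao and Zhou [4] prove AUC consistency for differentiable convex pair-wise losses. They obtain square-root regret bounds for the logistic and exponential losses, and linear bounds for noiseless labels. Square-root bounds for point-wise losses appear in [11, 12]. For smooth, locally strongly convex surrogates, the square root is generally unavoidable [13], although specially constructed smooth convex losses escape it in discrete prediction [14]. Our linear bound uses the ordinary logistic loss. It does not contradict [13], since selecting positives makes the objective non-convex.

Our proofs draw on several classical ideas: comparison of experiments [15], ROC convex hulls [16], ironing [17], integral representations of Bayes risks [18], and the preservation of the likelihood ratio order by sample maxima [19].

## 3 Preliminary

### 3.1 Task Formulation

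Fix a user, and let $P$ and $Q$ be the distributions of positive and negative items on a standard Borel space. We assume that they have no atoms, so that exact top fractions exist. A score function is any bounded measurable $f$. Write $F_+(t)=P(f\le t)$ and $F_-(t)=Q(f\le t)$.

We draw ROC curves in the coordinates
$$x=1-\mathrm{TPR},\qquad y=1-\mathrm{FPR}.$$
The curve $\gamma_f$ runs from $(0,0)$ to $(1,1)$ through the points $(F_+(t),F_-(t))$. Jumps are filled by segments, which amounts to breaking ties at random. The optimal curve is
$$r(x)=\max\Big\{\int\phi\,dQ:\ 0\le\phi\le1,\ \int\phi\,dP\le x\Big\}.$$
It is continuous, concave and nondecreasing, with $r(x)\ge x$. Let $\Omega=\{(x,y)\in[0,1]^2:y\le r(x)\}$. We use two facts.

**(F1)** Every $\gamma_f$ lies in $\Omega$. Some score function $\xi$ has $P(\xi\le x)=x$ and $Q(\xi\le x)=r(x)$ for $x\in[0,1]$, and takes values in $[0,1]$.

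**(F2)** If $c_0,g,c_1$ occur in this order on $\gamma_f$, then $c_0+c_1-g\in\Omega$.

The first is the Neyman–Pearson lemma. For the second, the three points come from tests $\phi_0\le\phi\le\phi_1$, and $\phi_0+\phi_1-\phi$ again takes values in $[0,1]$.

### 3.2 Lower-Left Metrics And Losses

A *selection rule* is a nondecreasing, left-continuous probability density $(0,1]\to[0,\infty)$. Let $a$ and $b$ be the rules for positives and negatives. Denote their distribution functions by $A,B$ and the lengths of their supports by $\alpha,\beta$. The selected scores $S_f,T_f$ are independent, with distribution functions $A\circ F_+$ and $B\circ F_-$. Define the metric and its loss by
$$W(f)=\int_{\gamma_f}B(y)\,dA(x),\qquad L(f)=\mathbb E\,\ell(S_f-T_f).$$
Thus $W(f)$ is the area under $\gamma_f$ with weight $w(x,y)=a(x)b(y)$.

When $a$ and $b$ are uniform on $(1-\alpha,1]$ and $(1-\beta,1]$, we have $W=\mathrm{LLPAUC}(\alpha,\beta)/(\alpha\beta)$. In that case $L$ is the pair-wise objective in Step 1 of [1, Section 5.1], normalized in the same way. We call it the LLPAUC loss.

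**Assumption 1.** The function $\ell:\mathbb R\to[0,\infty)$ is convex, differentiable and nonincreasing, with $\ell'(0)<0$.

This assumption holds throughout. It covers the logistic loss $\ln(1+e^{-z})$, the exponential loss $e^{-z}$ and the squared hinge loss. Put
$$\mathrm{Reg}(f)=\sup W-W(f),\qquad \varepsilon(f)=L(f)-\inf L.$$
The loss is *consistent at* $(P,Q)$ if $\varepsilon(f_n)\to0$ implies $\mathrm{Reg}(f_n)\to0$.

AUC is the case $a=b=1$. For it, we use two published results [4]: the loss is consistent at every pair, and $\mathrm{Reg}(f)\le2\sqrt{\varepsilon(f)}$ for the logistic and exponential losses. Restricting to bounded scores does not change these statements, since clipping shows that the infimum is the same.

## 4 When Easy Positives Meet Hard Negatives

We first determine which selection rules are safe for all data, and then examine the LLPAUC window.

**Theorem 1.** *The loss is consistent at every pair $(P,Q)$ if and only if*
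$$a(tx)\,b(y)\le a(x)\,b(ty)\qquad\text{for all }0<x\le y\le1,\ \ 0<t<1.\tag{1}$$

**Theorem 2.** *The LLPAUC($\alpha,\beta$) loss has the following properties.*

1. *It is consistent at $(P,Q)$ if $r(1-\alpha)>1-\beta$, that is, if some model reaches TPR $\ge\alpha$ with FPR $<\beta$.*
2. *It is not consistent at $(P,Q)$ if $r(1-\alpha)<1-\beta$ and $r$ is strictly concave.*
3. *It is consistent at every pair if and only if $\alpha\le\beta$.*

Appendix B proves both theorems. They have three consequences.

- Condition (1) does not involve $\ell$. It asks that, on moving down the ranking, the weight of positives decay at least as fast as the weight of negatives.
- The TPR constraint repairs the OPAUC loss. For any $\beta$, it suffices to choose $\alpha$ below the TPR that an existing model attains at an FPR below $\beta$.
- The choice $\alpha=K/n^+$, $\beta=K/n^-$ in [1], for $n^+$ positives and $n^-$ negatives, is demanding. It meets the condition in part 1 only when the optimal list collects $K$ positives before $K$ negatives. For sparse feedback, Theorem 2 calls for a smaller $\alpha$ or a larger $\beta$.

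## 5 Method

### 5.1 Loss Function

Fix integers $M,N\ge1$. Independently draw $M$ positives from the top $\alpha$ fraction and $N$ negatives from the top $\beta$ fraction, and compare the two highest scores:
$$L(f)=\mathbb E\,\ell\Big(\max_{k\le M}f(i_k)-\max_{k\le N}f(j_k)\Big).\tag{2}$$
This is the loss of Section 3.2 with
$$A(x)=\Big(\frac{x-1+\alpha}{\alpha}\Big)_+^{M},\qquad B(y)=\Big(\frac{y-1+\beta}{\beta}\Big)_+^{N}.$$
For $M=N=1$, it is the LLPAUC loss. For $\alpha=\beta=1$, it needs no thresholds, and $M+N$ score evaluations give an unbiased estimate. In that case (1) reads $t^{M-1}\le t^{N-1}$, so the loss is consistent at every pair exactly when $M\ge N$.

### 5.2 Theoretical Analysis

In this subsection, $\ell$ is the logistic or exponential loss.

**Theorem 3.** *Let $M>N$, and suppose $r(1-\alpha)\ge1-\beta$, which is automatic when $\alpha\le\beta$. Then every score function satisfies*
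$$\mathrm{Reg}(f)\le416\Big(\frac{M}{M-N}\Big)^2\varepsilon(f).$$

**Theorem 4.** *Let $\alpha=\beta=1$, and consider bounds valid for all $P,Q,f$.*

1. *If $M>N$, any bound $\mathrm{Reg}\le C\varepsilon$ requires $C\ge\frac1{130}\big(\frac M{M-N}\big)^2$.*
2. *If $M=N$, then $\mathrm{Reg}\le32M\sqrt\varepsilon$. The constant cannot be smaller than $M/13$, and no bound $C\varepsilon^\theta$ with $\theta>1/2$ holds.*

The proofs are in Appendices C and D. In particular, drawing two positives in BPR and keeping the better one gives a linear bound for the resulting metric. The same change inside an LLPAUC window gives a Top-K guarantee. Identify the Top-K list with the ROC point at which $n^+\mathrm{TPR}+n^-\mathrm{FPR}=K$, so that Recall@K is its TPR.

**Corollary 1** (Proof in Appendix E). *Let $M=2$, $N=1$ and $r(1-\alpha)\ge1-\beta$. Then $f$ is within $1664\,\alpha\beta\,\varepsilon(f)$ of the optimal LLPAUC($\alpha/2,\beta$). If the optimal Top-K list has TPR $u^*\in(0,\alpha/2]$ and FPR $v^*>0$, then also*
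$$\mathrm{Recall@K}(f)\ge u^*\left(1-58\sqrt{\frac{\alpha\beta}{u^*v^*}\,\varepsilon(f)}\right).$$

When $\alpha$ and $\beta$ are within constant factors of $u^*$ and $v^*$, the relative loss in Recall@K is $O(\sqrt\varepsilon)$, whatever the catalog size. For BPR, the same argument with the AUC bound gives $2\varepsilon^{1/4}/\sqrt{u^*v^*}$ in terms of the excess BPR loss, where $v^*\le K/n^-$.

## 6 Conclusion and Future Work

The constraint on positives in LLPAUC controls the consistency of its loss. Condition (1) gives the exact amount needed to offset hard negatives, and a larger pool of positives than of negatives gives linear regret.

The results concern near-minimizers of the population loss over all score functions. Three matters remain open: 1) restricted model classes, including scores confined to $[0,1]$; 2) whether gradient methods reach such near-minimizers; and 3) the smoothed point-wise objective implemented in [1]. We have run no experiments and have not optimized the absolute constants.

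## A Reduction to Curves

Map the unit square to itself by $(x,y)\mapsto(X,Y)=(A(x),B(y))$. This turns $w$-weighted area into ordinary area. Let $\Gamma_f$ be the image of $\gamma_f$, and put
$$H=B\circ r\circ A^{-1},\qquad\text{where }A^{-1}:[0,1]\to[1-\alpha,1].$$
Then $W(f)$ is the area under $\Gamma_f$. By (F1), $\Gamma_f$ lies under $H$, and $\sup W=\int_0^1H$.

Call a continuous nondecreasing $G:[0,1]\to[0,1]$ with $G(1)=1$ a *profile*, and define
$$V(G)=\inf\big\{\mathbb E\,\ell(S-T):\ S,T\text{ independent and bounded},\ F_T\le G\circ F_S\big\},$$
where $F_S,F_T$ are distribution functions. Raising $G$ cannot increase $V(G)$.

**Lemma 1.** *We have $\inf L=V(H)$, and the infimum is approached by nondecreasing functions of $\xi$.*

*Proof.* Each pair $(S_f,T_f)$ is feasible for $V(H)$. Conversely, let $(S,T)$ be feasible. Put $f=F_S^{-1}(A(\xi))$, where $F_S^{-1}$ is the quantile function and $F_S^{-1}(0)$ is a number $c$ below both ranges. For $t\ge c$,
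$$\{f\le t\}=\{\xi\le A^{-1}(F_S(t))\}.$$
Hence $S_f$ has the law of $S$, and $F_{T_f}(t)=H(F_S(t))\ge F_T(t)$ for $t\ge c$. Since $\ell$ is nonincreasing, $L(f)\le\mathbb E\,\ell(S-T)$. ∎

Suppose $G$ is a concave polygonal profile with edge vectors $(p_i,q_i)$, including $(0,G(0))$ if $G(0)>0$. It is the optimal curve of a pair that is uniform on each of finitely many cells with these masses. Lemma 1 with $a=b=1$, followed by Jensen's inequality on the cells, gives
$$V(G)=\inf_z\sum_{i,j}p_iq_j\,\ell(z_i-z_j).\tag{3}$$

**Lemma 2.** *Let $H$ be concave, and let $G_n\le H$ be concave polygonal profiles. If $V(G_n)\to V(H)$, then $\int(H-G_n)\to0$. For the logistic and exponential losses, $\int(H-G_n)\le2\sqrt{V(G_n)-V(H)}$.*

*Proof.* Fix an atomless pair with optimal curve $H$, and append an independent uniform coordinate. Blackwell's theorem [15] states that a pair with a lower optimal curve is the image of this pair under a Markov kernel. We can therefore simulate the cells of $G_n$ and assign them scores $z_i$. The resulting score function has AUC at most $\int G_n$. By (3), its AUC loss can be made arbitrarily close to $V(G_n)$. The optimal AUC is $\int H$, and the optimal AUC loss is $V(H)$. Both claims now follow from the results of [4] quoted in Section 3.2. ∎

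**Rounding.** Given $f$, let $\tilde f=\lfloor mf\rfloor/m$. Then $L(\tilde f)\to L(f)$ as $m\to\infty$. The finitely many points $(F_{S_{\tilde f}}(t),F_{T_{\tilde f}}(t))$ lie on $\Gamma_f$. Call their least concave majorant $G$ a *polygon of $f$*. Its vertices lie on $\Gamma_f$. If $H$ is concave, then
$$G\le H,\qquad 0\le V(G)-V(H)\le\varepsilon(\tilde f).\tag{4}$$

## B Proof of Theorems 1 and 2

**Lemma 3.** *Suppose that $b(r(x))/a(x)$ is nonincreasing on $(1-\alpha,1)$. Suppose also that either $r(1-\alpha)>1-\beta$ or $\alpha=\beta=1$. Then the loss is consistent at $(P,Q)$.*

*Proof.* The function $H$ is locally Lipschitz on $(0,1)$, and almost everywhere
$$H'(A(x))=r'(x)\,\frac{b(r(x))}{a(x)}.\tag{5}$$
Hence $H$ is concave.

Let $\varepsilon(f_n)\to0$. By (4) and Lemma 2, sufficiently fine polygons $G_n$ of $f_n$ satisfy $\int(H-G_n)\to0$. By monotonicity, $G_n\to H$ pointwise on $(0,1)$.

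Parametrized by $x+y$, the curves $\gamma_{f_n}$ are uniformly Lipschitz. It suffices to treat a subsequence converging uniformly to a monotone curve $\gamma$. This curve lies in $\Omega$ and satisfies (F2). We show that its image $\Gamma$ contains the graph of $H$, which gives $W(f_n)\to\int H$.

The compact set $\Gamma$ lies under $H$, and its convex hull contains the graph of $H$. So $\Gamma$ contains every point of the graph that is not interior to an affine piece. Consider a maximal affine piece, over $[X_0,X_1]$. Its endpoints lie on $\Gamma$. If it is horizontal, monotonicity puts the whole piece on $\Gamma$.

Otherwise let $x_i=A^{-1}(X_i)$. The two nonincreasing factors in (5) have a positive constant product on $(x_0,x_1)$. Thus $r$ is affine there, with positive slope.

We claim that $c_i=(x_i,r(x_i))$ lies on $\gamma$. This is clear if $\alpha=\beta=1$. Otherwise $H(0)>0$, so a point of $\gamma$ mapping to $(X_i,H(X_i))$ has second coordinate $r(x_i)$. Its first coordinate is $x_i$ if $X_i>0$. If $X_0=0$, its first coordinate is at most $x_0$. It is also at least $x_0$, because the point lies in $\Omega$ and $r$ is strictly increasing on $[0,x_0]$.

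Now let $g\in\gamma$ lie between $c_0$ and $c_1$. Both $g$ and $c_0+c_1-g$ belong to $\Omega$, so both lie on or below the segment $c_0c_1$. Their midpoint lies on that segment. Hence so does $g$. ∎

**Lemma 4.** *If $r$ is strictly concave and $H$ is not concave, the loss is not consistent at $(P,Q)$.*

*Proof.* Choose $X_0<X_1$ such that $H$ is strictly below its chord on $(X_0,X_1)$. Necessarily $H(X_1)>H(X_0)$. Put $x_i=A^{-1}(X_i)$ and $J=(x_0,x_1]$.

Let $\mu,\nu$ have distribution functions $A$ and $B\circ r$ on $[0,1]$. For nondecreasing $\varphi$,
$$L(\varphi(\xi))=\iint\ell(\varphi(x)-\varphi(x'))\,d\mu(x)\,d\nu(x').$$
By the choice of $J$, the conditional law $\nu_J$ is stochastically larger than $\mu_J$. Replacing $\nu_J$ with $\mu_J$, while keeping the mass $\nu(J)$, therefore does not increase the integral. By Jensen's inequality, neither does then replacing $\varphi$ on $J$ with its $\mu_J$-mean. The new function $\bar\varphi$ is nondecreasing and constant on $J$, so restoring $\nu_J$ has no effect. Thus $L(\bar\varphi(\xi))\le L(\varphi(\xi))$.

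By Lemma 1, $\inf L$ is approached by score functions whose curves are straight over $J$. Each has regret at least the weighted area between $r$ and its chord on $J$. This area is positive, since $r$ is strictly concave and $w>0$ near $(x_1,r(x_1))$. ∎

**Proof of Theorem 1.** Assume (1). Then $\alpha\le\beta$, since otherwise $x=y=1$ and $t\in(1-\alpha,1-\beta)$ violate it. Concavity gives $r(tx)\ge t\,r(x)$. Applying (1) with $y=r(x)$, we get for $tx>1-\alpha$
$$\frac{b(r(tx))}{a(tx)}\ge\frac{b(t\,r(x))}{a(tx)}\ge\frac{b(r(x))}{a(x)}.$$
If $P=Q$, every regret is zero. Otherwise $r(x)>x$ on $(0,1)$. Then either $\alpha=\beta=1$, or $r(1-\alpha)>1-\alpha\ge1-\beta$. Lemma 3 applies.

Now suppose (1) fails at $(x,y,t)$. By left continuity, it still fails after multiplying $x$ and $y$ by a common factor slightly below 1. We may therefore assume that $y<1$, that $a$ is continuous at $x$ and $tx$, and that $b$ is continuous at $y$ and $ty$. Note that $a(tx)>0$.

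Take $r_0(s)=\min(1,sy/x)$. By (5), its profile has a smaller derivative at $A(tx)$ than at $A(x)$, so it is not concave. Pointwise limits preserve concavity. Hence the profile of $r(s)=(1-\delta)r_0(s)+\delta\sqrt s$ is not concave for small $\delta>0$. This $r$ is strictly concave. It is the optimal curve when $P$ is uniform on $[0,1]$ and $Q$ has distribution function $r$. Lemma 4 applies. ∎

**Proof of Theorem 2.** In part 1, $b(r(x))/a(x)$ is constant on $(1-\alpha,1)$, so Lemma 3 applies. In part 2, $H$ vanishes near 0 and is not concave, so Lemma 4 applies. For part 3, a violation of (1) requires $1-\alpha<tx\le ty\le1-\beta$, and hence $\alpha>\beta$. We saw above that (1) does fail when $\alpha>\beta$. ∎

## C Proof of Theorem 3

**Reminder of Theorem 3.** With $\kappa=1-N/M\in(0,1)$ and $r(1-\alpha)\ge1-\beta$, the claim is $\mathrm{Reg}(f)\le416\,\varepsilon(f)/\kappa^2$.

Put $\bar r(s)=\big(r(1-\alpha+\alpha s)-1+\beta\big)/\beta$. This function is concave and nonnegative on $[0,1]$, and $H(X)=\bar r(s)^N$ for $s=X^{1/M}$. Therefore
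$$X^\kappa H'(X)=\frac NM\,\bar r'(s)\Big(\frac{\bar r(s)}s\Big)^{N-1}\quad\text{is nonincreasing.}\tag{6}$$
So $H$ is concave, and it is even a concave function of $X^{1-\kappa}$. This extra curvature produces the linear bound.

We will use the following inequality for $X,m\ge0$, with $0/0=0$:
$$\psi(X,m):=\int_m^X\big(1-(m/t)^\kappa\big)\,dt\ \ge\ \frac{\kappa(X-m)^2}{2\max(X,m)}.\tag{7}$$
It follows by integrating $|1-u^\kappa|\ge\kappa|1-u|/\max(1,u)$ at $u=m/t$.

For a concave profile $G$ and $s\ge0$, let $k_G(s)=\max_X(G(X)-sX)$, and let $X_G(s)$ be the length of $\{G'>s\}$. The maximum is attained at $X_G(s)$, and $k_G'=-X_G$ almost everywhere. Now fix a polygon $G$ of $f$, and put
$$k=k_H-k_G\ge0,\qquad I=\int_0^\infty k(s)\,\big(X_G(s)+X_H(s)\big)\,\frac{ds}s.$$

**Step 1: Proof of $V(G)-V(H)\ge I/8$.** We use only the concavity of $G\le H$ and the properties $0<\ell''\le-\ell'$ and $|\ell'(0)|\ge1/2$, which both losses have.

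First suppose that $G$ and $H$ are both polygons that start at $(0,0)$ and have positive slopes. Let $s_i$ list all their slopes, and let $p_i^G,p_i^H\ge0$ be the corresponding horizontal lengths. For $\tau\in[0,1]$, put $p_i=(1-\tau)p_i^G+\tau p_i^H$ and
$$V_\tau=\inf_z\sum_{i,j}p_i\,s_jp_j\,\ell(z_i-z_j).$$
By (3), $V_0=V(G)$ and $V_1=V(H)$. As an infimum of polynomials, $V_\tau$ is upper semicontinuous. It is also lower semicontinuous, because $\ell\ge0$ and $p_i(\tau')\ge(1-o(1))p_i(\tau)$ as $\tau'\to\tau$.

Fix $\tau\in(0,1)$. A minimizer $z$ exists, since all $p_i>0$ and $\ell(t)\to\infty$ as $t\to-\infty$. Define
$$\Phi(t)=\sum_js_jp_j\,\ell(t-z_j),\qquad\Psi(t)=\sum_ip_i\,\ell(z_i-t),\qquad\sigma=-\Phi'/\Psi'.$$
Stationarity gives $\sigma(z_i)=s_i$. From $0<\ell''\le-\ell'$ we get $-2\le(\ln\sigma)'<0$. So the inverse $\zeta=\sigma^{-1}$ satisfies $\zeta'(s)\le-1/(2s)$.

Let $C(s)=\Phi(\zeta(s))+s\Psi(\zeta(s))$ on $[\min s_i,\max s_i]$. Then $C'=\Psi\circ\zeta$. Since $s_i>s$ implies $z_i<\zeta(s)$, and hence $|\ell'(z_i-\zeta(s))|\ge1/2$,
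$$C''(s)=\Psi'(\zeta(s))\,\zeta'(s)\le-\frac1{4s}\sum_{s_i>s}p_i=-\frac{(1-\tau)X_G(s)+\tau X_H(s)}{4s}.$$

Holding $z$ fixed shows that the upper right derivative of $V_\tau$ is at most $\sum_i\dot p_iC(s_i)$, where $\dot p_i=p_i^H-p_i^G$. We have
$$\sum_i\dot p_i=\sum_i\dot p_is_i=0,\qquad\sum_i\dot p_i(s_i-s)_+=k(s).$$
In particular, $k$ vanishes outside $[\min s_i,\max s_i]$. Taylor's formula gives $\sum_i\dot p_iC(s_i)=\int C''k\,ds$. Inserting the bound on $C''$ and integrating over $\tau$ yields $V_0-V_1\ge I/8$.

For the general case, let $\pi_n(c)=(1-\frac1n)c+\frac1n(\frac12,\frac12)$. Let $G_n$ be the least concave majorant of $(0,0)$, $(1,1)$ and the $\pi_n$-images of the vertices of $G$. Define $H_n$ by adding the points $\pi_n(j/n,H(j/n))$ for $0\le j\le n$. These polygons are of the kind just treated, and $G_n\le H_n\le H$. In particular $V(H_n)\ge V(H)$.

Take any pair feasible for $V(G)$, with values in $(-c,c)$. Independently replace each variable, with probability $1/n$, by a uniform choice from $\{-c,c\}$. The new pair is feasible for $V(G_n)$, so $\limsup V(G_n)\le V(G)$. Finally, the convex functions $k_{G_n},k_{H_n}$ converge to $k_G,k_H$, so their derivatives converge almost everywhere. Fatou's lemma completes the step.

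**Step 2: Proof of $\int(H-G)\le2I/\kappa$.** For almost every $X$, we have $G(X)=k_G(G'(X))+XG'(X)$, and likewise for $H$. Hence
$$H(X)-G(X)=k(H'(X))+\int_{G'(X)}^{H'(X)}\big(X-X_G(s)\big)\,ds.$$
Up to null sets, $s$ lies between $G'(X)$ and $H'(X)$ exactly when $X$ lies between $X_G(s)$ and $X_H(s)$. Since $k(0)=0$, integration gives
$$\int_0^1(H-G)=\int_0^\infty k\,(-dX_H)+\frac12\int_0^\infty(X_H-X_G)^2\,ds.\tag{8}$$

Fix $s>0$ and put $m=X_H(s)$. By (6),
$$H'(X)\le s(m/X)^\kappa\ \text{ for }X>m,\qquad H'(X)\ge s(m/X)^\kappa\ \text{ for }X<m.$$
The second inequality gives $X_H(s')\ge(s/s')^{1/\kappa}X_H(s)$ for $s'>s$. Thus $X_H$ is locally Lipschitz, with $-X_H'\le X_H/(\kappa s)$. The first term of (8) is therefore at most $I/\kappa$.

The two inequalities, together with $G\le H$ and (7), also give
$$k(s)\ge\int_m^{X_G(s)}(s-H')\,dX\ge s\,\psi(X_G(s),m)\ge\frac{\kappa s\,(X_G(s)-m)^2}{2(X_G(s)+m)}.$$
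So the second term of (8) is at most $I/\kappa$ as well.

**Step 3: Proof of $\mathrm{Reg}(f)\le(26/\kappa)\int(H-G)$.** Consider an edge of $G$ from $(X_0,Y_0)$ to $(X_1,Y_1)$, with increments $\Delta X>0$ and $\Delta Y\ge0$. Over $[X_0,X_1]$, let $D$ be the area between $G$ and $H$. Let $U$ be the area under $G$ minus the area under $\Gamma_f$ over the same interval. Then
$$\mathrm{Reg}(f)=\sum_{\text{edges}}(D+U).\tag{9}$$
Put $\rho=\Delta X/X_1$. Since $G$ is concave and $G(0)\ge0$,
$$Y_0/Y_1\ge X_0/X_1=1-\rho.\tag{10}$$

*A lower bound on $D$.* For $t\in[0,1]$, let $X_t=(1-t)X_0+tX_1$. Define $m_t$ by $m_t^{1-\kappa}=(1-t)X_0^{1-\kappa}+tX_1^{1-\kappa}$. Concavity of $H$ in $X^{1-\kappa}$ gives $H(m_t)\ge Y_0+t\Delta Y=G(X_t)$. By (7),
$$X_t-m_t=(1-t)\psi(X_0,m_t)+t\,\psi(X_1,m_t)\ge\frac{\kappa\,t(1-t)(\Delta X)^2}{2X_1}.$$
Integrating these horizontal gaps gives $D\ge\kappa\rho\,\Delta X\Delta Y/12$.

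*An upper bound on $U$.* We claim that $U\le D+2\rho\,\Delta X\Delta Y$. We always have $U\le\Delta X\Delta Y/2$, which settles the cases $X_0=0$ and $\Delta Y=0$.

In the remaining case, $X_0$ and $Y_0$ are positive. So the two vertices have unique preimages $c_0,c_1$, and these lie on $\gamma_f$. Let $R$ be the rectangle with these opposite corners, and let $E$ be the part of $R$ above $\gamma_f$. Writing $w(\cdot)$ for weighted area, we have $w(E)=U+\Delta X\Delta Y/2$.

By (F2), the reflection $E'=c_0+c_1-E$ lies in $\Omega\cap R$. Hence $w(E')\le D+\Delta X\Delta Y/2$. On $R$, the ratio of the smallest to the largest value of $w$ is
$$(X_0/X_1)^{1-1/M}(Y_0/Y_1)^{1-1/N}\ge(1-\rho)^2,$$
by (10). Therefore $w(E')\ge(1-\rho)^2w(E)\ge w(E)-2\rho\,\Delta X\Delta Y$, which proves the claim.

The two bounds give $D+U\le(2+24/\kappa)D\le26D/\kappa$. Summing over edges completes the step.

**Step 4: Combining the bounds.** Steps 1–3 and (4) give
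$$\mathrm{Reg}(f)\le\frac{26}\kappa\cdot\frac2\kappa\cdot8\,\varepsilon(\tilde f)=\frac{416}{\kappa^2}\,\varepsilon(\tilde f).$$
Refining the rounding proves the theorem. ∎

## D Proof of Theorem 4

**Step 1: The upper bound for $M=N$.** Formula (6) holds with $\kappa=0$, so $H$ is concave. Use the notation of (9), and consider an edge with $\Delta Y>0$; the other edges have $U=0$. Let $c_i=(x_i,y_i)$ be the preimages of its vertices, with increments $\Delta x,\Delta y$, and let $R$ be their rectangle.

By (10), $y_0/y_1\ge x_0/x_1$. So $y/x$ is nonincreasing along the segment $c_0c_1$. The image of this segment is therefore concave and lies above the edge.

Let $\Lambda$ be the part of $\Omega\cap R$ on or above the segment. It is convex and contains $c_0$ and $c_1$. Let $\Lambda'=c_0+c_1-\Lambda$. Then $D\ge w(\Lambda)$, and (F2) gives $U\le w(\Lambda')$.

Write $|\Lambda|$ for ordinary area, and put $\theta=\min(1,x_1/(M\Delta x))\ge1/M$. By convexity, the vertical sections of $\Lambda'$ have length at most $2|\Lambda|/\Delta x$. Also $\int_{x_0}^{x_1}a\le a(x_1)\,\theta\,\Delta x$. Thus
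$$w(\Lambda')\le2\theta\,|\Lambda|\,w(c_1).$$
The set $c_1+\theta(\Lambda-c_1)$ lies in $\Lambda$. On it, $x\ge(1-1/M)x_1$ and $y\ge(1-1/M)y_1$, so $w\ge e^{-2}w(c_1)$. Thus
$$w(\Lambda)\ge e^{-2}\theta^2\,|\Lambda|\,w(c_1).$$
Hence $U\le2e^2MD\le15MD$, and $\mathrm{Reg}(f)\le16M\int(H-G)$. Lemma 2 and (4) give $\mathrm{Reg}(f)\le32M\sqrt{\varepsilon(f)}$.

**Step 2: The excess loss of a constant score.** For a concave profile $H$, let $\chi=\int_0^1\sqrt{H'}$. We show that
$$\ell(0)-V(H)\le2(1-\chi^2).\tag{11}$$
Both losses have $\ell(0)\le1$ and satisfy
$$u\,\ell(z)+v\,\ell(-z)\ge\ell(0)\,\frac{4uv}{u+v}.$$
For the exponential loss, this follows from $2\sqrt{uv}\ge4uv/(u+v)$. For the logistic loss, it follows from the standard bound $4t(1-t)\ln2$ from below on the binary entropy.

Take a pair with optimal curve $H$ and densities $p,q$, so that $\int\sqrt{pq}=\chi$. For items $i,j$, set $u=p(i)q(j)$ and $v=p(j)q(i)$. Symmetrizing the AUC loss gives
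$$\ell(0)-V(H)\le\iint\frac{(u-v)^2}{2(u+v)}\le\iint(\sqrt u-\sqrt v)^2=2(1-\chi^2).$$

**Step 3: The lower bounds on the constants.** Suppose first that $M\ge2$ and $M/2\le N\le M$. Put $\delta=1/M$. Let $P$ be uniform on $[0,1]$, and let $Q=(1-\delta)P+\delta\,\mathrm{Unif}[-1,0)$. Then $r(x)=\delta+(1-\delta)x\ge x^{1-\delta}$. With $N'=(1-\delta)N$,
$$\chi=\sqrt{MN'}\int_0^1x^{(M-1)/2}\,r(x)^{(N-1)/2}\,dx\ge\frac{2\sqrt{MN'}}{M+N'+\delta}.$$
Consequently
$$1-\chi^2\le\Big(\frac{M-N'}{M+N'}\Big)^2+\frac{2\delta}{M+N'}\le3\Big(\frac{M-N+1}M\Big)^2.$$

Take $f=\eta\,\mathbb I_{[-1,0)}$ and let $\eta\downarrow0$. By (11), $\lim\varepsilon(f)\le6(M-N+1)^2/M^2$. A constant score has $W=M/(M+N)$, whereas $W(f)=(1-\delta)^NM/(M+N)$. Hence
$$\mathrm{Reg}(f)\ge\tfrac12(1-e^{-1/2})>0.19.$$
For $M>N$, the limit of $\varepsilon(f)$ is at most $24\kappa^2$, which forces $C\ge1/(130\kappa^2)$. For $M=N$, it is at most $6/M^2$, which forces a constant of at least $M/13$.

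If $N<M/2$ or $M=N=1$, take $P$ and $Q$ with disjoint supports. Give score $\eta$ to the negatives and $0$ to the positives. Then $\mathrm{Reg}(f)=1$ and $\lim\varepsilon(f)\le1$. So the constant is at least 1, which suffices in these cases.

**Step 4: The exponent for $M=N$.** Take $r(x)=x+\delta\min(x,1-x)$ and a constant $f$, and let $\delta\downarrow0$. Then
$$\mathrm{Reg}(f)=\int_0^1\big(r(x)^M-x^M\big)Mx^{M-1}\,dx\ge c_M\delta$$
for some $c_M>0$. Also $H'=1+O_M(\delta)$ uniformly, and $\int H'=1$. Hence $1-\chi=\frac12\int(\sqrt{H'}-1)^2=O_M(\delta^2)$. By (11), $\varepsilon(f)=O_M(\delta^2)$, which rules out every exponent above $1/2$. ∎

## E Proof of Corollary 1

Theorem 3 gives $\mathrm{Reg}(f)\le1664\,\varepsilon(f)$. The regret is the weighted area between the optimal ROC curve and that of $f$. In the window TPR $\le\alpha/2$, FPR $<\beta$, the weight is at least $1/(\alpha\beta)$. This proves the first claim.

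For the second, use the coordinates (FPR, TPR) and write $\mathrm{Recall@K}(f)=(1-s)u^*$ with $s\in[0,1]$. The optimal curve reaches TPR $\alpha>u^*$ at an FPR of at most $\beta$, so $v^*\le\beta$. The Top-K point of $f$ has FPR at least $v^*$. Hence the curve of $f$ has TPR at most $(1-s)u^*$ to the left of $v^*$.

By concavity of the optimal curve, the triangle with vertices
$$\big((1-s)v^*,(1-s)u^*\big),\qquad\big(v^*,(1-s)u^*\big),\qquad(v^*,u^*)$$
lies between the two curves and inside the window. Its area is $s^2u^*v^*/2$, which is therefore at most $1664\,\alpha\beta\,\varepsilon(f)$. Since $\sqrt{3328}<58$, the claim follows. ∎
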